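# Finite Penalties Are Harder than Infinite Ones in Recursive MDPs with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolobov, Mausam and Weld discussed three ways to charge for dead ends in goal-oriented MDPs: an infinite penalty, a finite penalty that caps the cost of every state, and a finite penalty without a cap. They asked whether the infinite penalty is fundamentally harder than the capped one. We show that the opposite holds for MDPs given by single-exit recursive task hierarchies with action costs of at least 1. With an infinite penalty, an exactly optimal first action can be found in polynomial space. With a capped penalty written in binary, recognizing such an action is EXPSPACE-complete, even on instances that take polynomial time under the infinite penalty. Without the cap, no algorithm finds such an action, and comparing the optimal cost with a rational number is undecidable. The last result also shows that the threshold problems for discounted cost and for reachability probability are undecidable in single-exit recursive MDPs.

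## 1 Introduction

Stochastic Shortest Path (SSP) MDPs ask for the cheapest way to reach a goal under uncertainty. When an agent can run into a *dead end*, a state from which the goal is unreachable, the modeler has to decide what failure costs. Kolobov et al. [2012] examined three answers. In their iSSPUDE class, failure is infinitely bad: the agent maximizes its chance of success, and then minimizes the expected cost of its successful runs. In their fSSPUDE class, failure costs $D$, and the agent may also pay $D$ to give up at any time. The third answer, which they set aside, charges $D$ at dead ends but does not allow giving up.

Their work favors the capped finite penalty. They reduced it to an ordinary SSP, found it much faster to solve in experiments, and closed by asking whether the infinite penalty is inherently harder. For explicitly listed states and positive costs, all three criteria can be handled by linear programming, so the usual complexity classes cannot tell them apart. Planning problems, however, are seldom given state by state.

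We study the question for problems given as *task hierarchies*. Consider a crew overhauling an engine. Inspecting a part may finish the job, ruin the engine, or reveal several further jobs, possibly of the same kind. The state is the stack of pending jobs. This is the single-exit recursive MDP model [Etessami and Yannakakis, 2015], a relative of the hierarchies used in reinforcement learning [Dietterich, 2000].

If failure is infinitely bad, the crew should handle a job in the same way no matter what else is pending. If failure has a price, the right action depends on how much the rest of the overhaul is still worth. This dependence passes through a single real number, but we show that one number is enough to carry out arbitrary computations.

The paper makes three contributions.

1. With the capped penalty, recognizing an optimal first action is EXPSPACE-complete. It is PSPACE-complete if $D$ is written in unary or the hierarchy has bounded depth. The infinite penalty needs only polynomial space in general, and polynomial time on our hard instances. For recursive hierarchies this answers the question of Kolobov et al. unconditionally, in the opposite direction.
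2. With the uncapped penalty, optimal actions are uncomputable and the cost threshold problem is undecidable. The cap was introduced for modeling reasons, but it is also what makes the problem decidable.
3. The threshold problems for discounted cost and for reachability in single-exit recursive MDPs are undecidable. Qualitative reachability was solved by Brázdil et al. [2008]. To our knowledge, the quantitative problem has been open since.

These lower bounds concern exact optimality. For the capped penalty we also give a value iteration that finds near-optimal policies in pseudopolynomial time.

## 2 Background and Preliminaries

**Task MDPs.** We present single-exit recursive MDPs in their equivalent grammar form.

**Definition** A *task MDP* $M$ has a finite set of tasks, an initial task $X_0$, and a finite nonempty action set $\mathcal A_X$ for each task $X$. Each action $a$ has a rational cost $\mathcal C(a)\ge 1$ and a finitely supported rational distribution $\mathcal T(a,\cdot)$ over *outcomes*. An outcome is a word of tasks or the symbol $\bot$.

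The states are the words of tasks and $\bot$. The empty word $\varepsilon$ is the goal, and the process stops at $\varepsilon$ and at $\bot$. In state $X\alpha$ the agent chooses $a\in\mathcal A_X$ and pays $\mathcal C(a)$. An outcome word $\beta$ leads to $\beta\alpha$, and the outcome $\bot$ leads to $\bot$. We write $|M|$ for the binary encoding length of $M$.

Policies may depend on the whole history. A policy is *context-free* if it uses one fixed action for each task. We write $P^*(\alpha)$ for the largest probability of reaching the goal from $\alpha$. A *dead end* is a state with $P^*=0$.

We call $M$ *bounded* if its tasks can be given levels so that, in each outcome word of a task $X$, the last task has level at most that of $X$ and the others have smaller level. Bounded hierarchies allow loops within a subtask, but no other recursion.

**Optimization Criteria.** We use the three criteria of [Kolobov et al., 2012], evaluated at $X_0$.

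- *Infinite penalty* (iSSPUDE). Maximize the goal probability, and subject to this, minimize the expected cost conditioned on reaching the goal. If $P^*(X_0)=0$, all policies tie.
- *Capped penalty* (fSSPUDE). Minimize the expected total cost, where entering a dead end or giving up ends the process and costs a positive integer $D$. The optimal cost is $J_F^*$.
- *Uncapped penalty.* The same, except that the agent cannot give up and $D\ge0$ may be rational. The optimal cost is $J_U^*$.

For each criterion, FIRST-ACTION asks whether a given action of $X_0$ begins some optimal policy.

**Known Results.** We use the standard optimality equations for countable MDPs with nonnegative costs and finite action sets, and the optimality of greedy policies in that setting [Puterman, 1994]. We also use two facts about task MDPs.

- **(F1)** $P^*(\alpha\beta)=P^*(\alpha)P^*(\beta)$, and some context-free policy attains $P^*$ [Etessami and Yannakakis, 2015].
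- **(F2)** If $\bot$ does not occur, the minimum expected total costs of the tasks, which may be infinite, are computable in polynomial time [Etessami et al., 2019].

Recursive MDPs whose subtasks have *several* exits have undecidable termination problems [Etessami and Yannakakis, 2015]. In our model a finished subtask returns no information to its caller, so that result does not apply.

**Related Techniques.** Treating a subprocess as a function of its terminal reward goes back at least to Whittle [1980]. Differences of MDP values were used to represent signed numbers by Balaji et al. [2019], who proved first-action problems with a binary horizon EXPTIME-complete, and by Piribauer and Baier [2024]. Haase and Kiefer [2015] check plays of a game through accumulated costs. Storing a word in the digits of a real number is also standard [Koiran et al., 1994]. We use all four ideas.

## 3 The Case of an Infinite Penalty

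Kolobov et al. solve iSSPUDE by conditioning the transition function on success. By (F1), this conditioning can be done one task at a time. The following baseline thus combines their construction with known results.

**Theorem 1.** *Under the infinite penalty, every task MDP has an optimal context-free policy. Finding one and deciding FIRST-ACTION take polynomial space. Both take polynomial time if some policy reaches the goal with probability 1 at finite expected cost.*

*Proof.* Assume $P^*(X_0)>0$. Form $M'$ by keeping the tasks with $P^*(X)>0$ and their actions with $\sum_\beta\mathcal T(a,\beta)P^*(\beta)=P^*(X)$, and setting

$$\mathcal T'(a,\beta)=\mathcal T(a,\beta)P^*(\beta)/P^*(X).$$

A policy attaining $P^*(X_0)$ almost surely uses only these actions outside dead ends. For a policy using only these actions, the factors telescope by (F1): the probability of a successful run in $M'$ is its probability in $M$ divided by $P^*(X_0)$. So the policy attains $P^*(X_0)$ exactly when it succeeds almost surely in $M'$. Its conditional cost in $M$ is then its expected cost in $M'$.

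Minimum expected cost in $M'$ is additive over words. If it is finite at $X_0$, choosing a greedy action for each task attains it. This policy succeeds almost surely, since costs are at least 1, and so it is optimal. If the minimum is infinite, all policies attaining $P^*(X_0)$ tie, and (F1) supplies a context-free one.

Now fix a context-free policy, with action $a_X$ at task $X$. Its goal probabilities $P(X)$ are the least nonnegative solution of $P(X)=\sum_{\beta\ne\bot}\mathcal T(a_X,\beta)\prod_iP(\beta_i)$. The quantities $E(X)=\mathbb E[\text{cost}\cdot\mathbf 1_{\rm goal}]$ are the least solution in $[0,\infty]$ of

$$E(X)=\mathcal C(a_X)P(X)+\sum_{\beta\ne\bot}\mathcal T(a_X,\beta)\sum_iE(\beta_i)\prod_{j\ne i}P(\beta_j).$$

Restrict this system to the tasks and outcomes occurring on successful runs from $X_0$, which graph search identifies. Then $E(X_0)$ is finite exactly when the system has a nonnegative real solution. Hence two context-free policies can be compared by a polynomial-size sentence over the reals with a fixed number of quantifier alternations. Such sentences are decidable in polynomial space [Renegar, 1992], so we can enumerate the policies and keep the best. For FIRST-ACTION, compare $X_0$ with a fresh copy that has only the given action.

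For the last claim, replace $\bot$ by a task that loops forever and apply (F2). □

## 4 The Case of a Finite Penalty

Kolobov et al. turn fSSPUDE into an SSP by adding an action that jumps to the goal at cost $D$. That action discards the whole stack, so it is not an action of a task MDP. In this section we determine how much difficulty it adds.

### 4.1 Prize Functions

For $v\ge0$, define the *prize function* of a state $\alpha$ by

$$F_\alpha(v)=\sup_\pi\ \mathbb E^\pi_\alpha\left[v\cdot\mathbf 1_{\rm goal}-\text{total action cost}\right],$$

where $\pi$ may give up for free. Then $J_F^*(\alpha)=D-F_\alpha(D)$. A run from $\alpha\beta$ must finish $\alpha$ before it starts $\beta$, and continuing from $\beta$ is worth $F_\beta(v)$. Together with the optimality equation, this gives

$$F_{\alpha\beta}=F_\alpha\circ F_\beta,\qquad F_\varepsilon(v)=v,\qquad F_\bot(v)=0,\tag{1}$$

$$F_X(v)=\max\Big\{0,\ \max_{a\in\mathcal A_X}\Big[-\mathcal C(a)+\sum_\beta\mathcal T(a,\beta)F_\beta(v)\Big]\Big\}.\tag{2}$$

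An action begins an optimal policy exactly when its bracket in (2) equals $F_{X_0}(D)$. Every $F_X$ is convex, nondecreasing and 1-Lipschitz, and $0\le F_X(v)\le(v-1)^+$.

### 4.2 An Exact Algorithm

We compute prize functions level by level. A *line* is an affine function with slope in $[0,1]$ and nonpositive intercept.

Let $\mathcal Y$ be a set of tasks that contains the last task of every outcome word of its members. Suppose that each task in a non-last position of these words has a known prize function, the maximum of at most $K$ lines. For fixed $v$, Equation 2 is then a system in the unknowns $x_X=F_X(v)$, $X\in\mathcal Y$.

A *selection* chooses an action, or giving up, for each $X\in\mathcal Y$. It also chooses one line for each non-last occurrence of a task. This turns the system into

$$x=Ax+bv-c,\qquad A,b,c\ge0,\quad A\mathbf 1+b\le\mathbf 1.\tag{3}$$

Rows that give up are zero, and all other rows have $c_X\ge1$. Call the selection *regular* if $I-A$ is invertible. In that case $(I-A)^{-1}\ge0$, and each coordinate of the solution of (3) is a line in $v$.

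**Lemma 2.** *The system has a unique nonnegative solution, the coordinatewise maximum of the solutions of the regular selections. Each $F_X$ with $X\in\mathcal Y$ is a maximum of at most $|M|2^{|M|}K$ lines.*

*Proof.* The true values form a nonnegative solution. Let $x$ be any such solution. Every selection satisfies $x\ge Ax+bv-c$, so $x$ dominates the solution of every regular selection.

The selection that attains all maxima at $x$ satisfies (3) with equality. If it were not regular, some probability vector $y$ would satisfy $yA=y$. On the support of $y$ the rows of $A$ sum to 1, so $b=0$ and $c\ge1$ there. Multiplying (3) by $y$ would give $yx\le yx-1$. So this selection is regular, which proves the first claim.

As $v$ grows, the argument of each non-last occurrence is nondecreasing. Thus $[0,\infty)$ splits into at most $|M|K$ intervals, on each of which one choice of lines attains all the maxima over lines. On each interval, at most $2^{|M|}$ choices of actions remain. □

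**Theorem 3.** *Under the capped penalty, FIRST-ACTION is decidable in space polynomial in $|M|$ and $D$. For bounded $M$, space polynomial in $|M|$ and $\log D$ suffices.*

*Proof.* Let $M$ be bounded. Stage $k$ applies Lemma 2 to the tasks of level at most $k$. It enumerates the selections and solves the regular ones. It then discards duplicate lines and lines that are nowhere strictly maximal on $(0,\infty)$. The last test asks whether certain intervals have a common point, and this can be checked pair by pair.

Each stage multiplies the number of lines by at most $|M|2^{|M|}$. By Cramer's rule, it multiplies their bit length by a polynomial in $|M|$, even if fractions are not reduced. There are at most $|M|$ stages, so all lists and numbers have length $2^{{\rm poly}(|M|)}$, and a selection can be indexed by polynomially many bits.

Arithmetic and determinants need space polylogarithmic in their input length [Borodin, 1977, Berkowitz, 1984]. Each stage therefore needs polynomial workspace. We compose the stages by recomputing their output bits on demand, which adds up their workspaces. A final stage evaluates (2) at $v=D$.

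For general $M$, create copies $X^{(0)},\dots,X^{(D)}$ of each task. The copy $X^{(0)}$ ends in one unit-cost step. For $k\ge1$, $X^{(k)}$ has the actions of $X$, with superscript $k$ on the last task of each outcome word and $k-1$ on the others. This task MDP is bounded.

We claim that $F_{X^{(k)}}=F_X$ on $[0,k]$. This is clear for $k=0$. For $k\ge1$ and $v\le k$, non-last tasks in (2) are evaluated at arguments of at most $k-1$. By induction, the values $F_X(v)$ solve the system of the tasks $X^{(k)}$, and uniqueness in Lemma 2 proves the claim. In particular, the actions of $X_0^{(D)}$ and $X_0$ have the same values at $D$. □

### 4.3 A Matching Lower Bound

**Theorem 4.** *Under the capped penalty, FIRST-ACTION is EXPSPACE-complete for binary $D$. It is PSPACE-complete for unary $D$, and also for bounded task MDPs. Hardness holds even if all costs are 1, the optimal first action is unique, and every policy that never gives up reaches the goal almost surely at finite expected cost.*

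The option to give up is worth an exponentially small amount when the prize is large. We use these amounts as binary digits. The integer part of $v$ will be a clock, and its fractional part will be a checksum of an exponentially long play of a game.

**A Tape Game.** An instance consists of integers $T\ge N\ge1$, a finite set $Q$ of states each owned by Eve or Adam, a state $q_0$, and a map $\delta:Q\times\{0,1\}^2\to Q\times\{0,1\}$. In round $t=0,\dots,T-1$, Eve announces a bit $r_t$, the owner of $q_t$ chooses a bit $b_t$, and $(q_{t+1},w_t)=\delta(q_t,r_t,b_t)$. Eve wins if

$$\Delta:=\sum_{t<T}\left(w_t2^{t+N}-r_t2^t\right)=0.$$

By uniqueness of binary expansions, this means that $r_t=0$ for $t<N$, that $r_t=w_{t-N}$ afterwards, and that the last $N$ bits $w_t$ are zero. So Eve must truthfully read a circular tape of $N$ bits, which starts and must end all zero.

Such a game simulates an alternating Turing machine. The finite control writes the input and performs one machine step per sweep of the tape. After acceptance it writes only zeros, and after rejection only ones. Both $N$ and $T$ are polynomial in the machine's time bound. Alternating exponential time is EXPSPACE, and alternating polynomial time is PSPACE [Chandra et al., 1981]. Deciding the winner is therefore EXPSPACE-hard for binary $N,T$, and PSPACE-hard for unary $N,T$.

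**Signals and Gates.** A *signal* is a function $F_\alpha-F_\beta$, given by the pair of words $(\alpha,\beta)$. Swapping the words negates the signal. Appending a word $\zeta$ to both composes it with $F_\zeta$.

**Lemma 5.** *Let $f_1,\dots,f_k$ be signals, and let $\ell_{ji}$ and $\mu>0$ be rationals with $\mu|\ell_{ji}|\le1/(4k)$. Two new unit-cost tasks give a signal equal to $\mu\max_j\sum_i\ell_{ji}f_i(v)$ for all $v\ge2$.*

*Proof.* Let $f_i$ be given by $(\alpha_i,\beta_i)$. Action $j$ of the first task has outcome $\varepsilon$ with probability $\frac12$, outcome $\alpha_i$ with probability $\frac1{4k}+\mu\ell_{ji}$, and outcome $\beta_i$ with probability $\frac1{4k}-\mu\ell_{ji}$. The second task has a single action of this form, with all $\ell_{ji}=0$. Every action is worth at least $v/2-1\ge0$, so the outer maximum in (2) can be dropped. Subtract the two equations. □

We call this pair of tasks a *gate*. Minima are obtained by negation. The proof uses only Equation 2, so gates may be connected recursively.

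*Proof of Theorem 4.* The upper bounds are Theorem 3. Given a tape game, put

$$\Lambda=2^{T+N+1},\quad L=2(T+N+1),\quad D=2(L+T),\quad \eta=\frac1{4T+2N+8},\quad \xi=4\eta\,2^{-L}.$$

The numbers $\Lambda$ and $\xi$ appear only in the analysis. Note that $\xi\le\Lambda^{-2}$. All actions below cost 1.

*Small numbers.* Let $U_0=\varepsilon$. For $c\ge1$, let task $U_c$ have the single outcome $U_{\lfloor(c-1)/2\rfloor}U_{\lceil(c-1)/2\rceil}$. Defining $U_c$ takes $O(\log c)$ tasks, and $F_{U_c}(v)=(v-c)^+$.

Let task $G$ have one action, with outcomes $\varepsilon$ and $GU_2$, each of probability $\frac12$. Put $e(v)=F_G(v)-v+4$. Equation 2 gives $e(v)=4-v$ on $[0,2]$ and $e(v)=e(v-2)/2$ for $v\ge2$. Hence

$$e(2j+u)=2^{-j}(4-u)\qquad(j\in\mathbb N,\ 0\le u\le2).\tag{4}$$

For $v\ge 2k+4$, the pair $(GU_{2k},U_{2k+4})$ gives the signal $e(v-2k)$. On $[1,D]$, the pairs $(\varepsilon,U_1)$ and $(\varepsilon,U_D)$ give the signals $1$ and $v$.

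*One round.* For bits $r,w$, task $S_{r,w}$ has one action with the following outcomes:

- with probability $\eta$, the word $GU_{2T}$ if $r=0$, and $U_{2T+4}$ if $r=1$;
- with probability $\eta$, the word $GU_{2T+2N}$ if $w=1$, and $U_{2T+2N+4}$ if $w=0$;
- otherwise $\varepsilon$.

By the choice of $\eta$, for $v\ge2L$ we have

$$F_{S_{r,w}}(v)=v-2+\eta(1-r)\,e(v-2T)+\eta w\,e(v-2T-2N).$$

Given a play, let $v_0=D$ and $v_{t+1}=F_{S_{r_t,w_t}}(v_t)$. By (4) and induction, $v_t=2(L+T-t)+u_t$, where $u_0=0$,

$$u_{t+1}=u_t+\xi\,(1-u_t/4)\left((1-r_t)2^t+w_t2^{t+N}\right),$$

and $0\le u_t\le\xi\Lambda\le\frac18$. The integers in the last parentheses sum to $2^T-1+\Delta\le\Lambda$. Thus $u_T$ falls short of $\xi(2^T-1+\Delta)$ by an amount between 0 and $\xi^2\Lambda^2/4\le\xi/4$.

*The final test.* Define

$$d(v)=v-2L-\eta\,e(v-2T)+\eta\,e(v),\qquad {\rm test}(v)=\tfrac12\eta\,e(v)-|d(v)|.$$

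One gate gives a positive multiple of ${\rm test}$ on $[2L,D]$. For $t<T$ we have $d(v_t)\ge2-4\eta$, so ${\rm test}(v_t)<-\frac12$. At the end of the play,

$$d(v_T)=u_T-\xi(2^T-1)(1-u_T/4).$$

The subtracted term falls short of $\xi(2^T-1)$ by an amount between 0 and $\xi/4$. Hence $|d(v_T)-\xi\Delta|\le\xi/4$. Moreover, $\frac12\eta\,e(v_T)$ lies in $[\frac{31}{64}\xi,\frac12\xi]$. Since $\Delta$ is an integer, ${\rm test}(v_T)\ge\xi/8$ if Eve wins the play, and ${\rm test}(v_T)\le-\xi/4$ otherwise.

*The game.* For each $q\in Q$, connect a constant number of gates according to

$$f_q(v)\ \simeq\ \max\Big\{{\rm test}(v),\ \min\big\{v-2L-1,\ \max_r\operatorname*{opt}_b f_{q'}(F_{S_{r,w}}(v))\big\}\Big\}.$$

Here $(q',w)=\delta(q,r,b)$, and opt is max if Eve owns $q$ and min otherwise. The symbol $\simeq$ records that each gate multiplies its output by a positive constant, which does not affect signs.

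At $v_T$ the term $v-2L-1$ is negative, so $f_{q_T}(v_T)$ has the sign of the test. At $v_t$ with $t<T$, that term is positive and the test is negative, so $f_{q_t}(v_t)$ has the sign of the recursive term. By backward induction, $f_{q_t}(v_t)$ is positive if Eve can win from the current partial play, and negative otherwise.

Give $X_0$ two actions, leading deterministically to the two words of the signal $f_{q_0}$. Both are worth at least $D/2-2>0$. The first is uniquely optimal if Eve wins the game, and the second is uniquely optimal otherwise.

The construction takes time polynomial in $|Q|$ and $\log T$, and it never uses $\bot$. A gate task ends with probability at least $\frac12$, and otherwise produces at most one gate task. The tasks $U_c$, $G$ and $S_{r,w}$ have finite expected cost and produce no gate tasks. So every policy that never gives up succeeds at finite expected cost.

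Finally, $D=O(T)$, so unary games yield unary $D$. In that case the unrolling from Theorem 3 yields a bounded instance of polynomial size with the same properties. □

### 4.4 Value Iteration for Near-Optimal Policies

The lower bound relies on very small differences in value. If a relative error is acceptable, prize functions can be tabulated.

**Theorem 6.** *Under the capped penalty, for any integer $k\ge1$, a policy of cost at most $(1+1/k)J_F^*(X_0)$ can be computed in time polynomial in $|M|$, $D$ and $k$.*

*Proof.* Keep a table $\tilde F_X$ on the multiples of $1/k$ in $[0,D]$, initially zero. Repeatedly apply (2), composing tables by (1) and rounding the results down to the grid. The tables remain nondecreasing in $v$, and their entries only grow. So a fixed point is reached within $|M|(kD+1)^2$ sweeps.

Let $W(\alpha)=\tilde F_\alpha(D)\in[0,D]$. At each nonterminal state, $W$ is at most its Bellman backup and is within $1/k$ of it.

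Under the $W$-greedy policy, $W$ minus the accumulated cost is a submartingale. This policy therefore has finite expected cost, stops almost surely, and costs at most $D-W(X_0)$, penalty included.

Under an optimal policy, the same process gains at most $1/k$ per step in expectation. That policy takes at most $J_F^*(X_0)$ steps in expectation. Hence $W(X_0)\ge D-(1+1/k)J_F^*(X_0)$. □

## 5 The Case of a Finite Penalty without a Cap

The cap limits how deep a stack is worth finishing. Without it, the optimal cost can depend on stacks of every depth.

**Theorem 7.** *Fix rationals $\gamma\in(0,1)$ and $D\ge0$. Consider task MDPs in which every action leads to $\bot$ with probability $1-\gamma$ and $\bot$ is the only dead end. Given such an MDP and a rational $\rho$, it is undecidable whether $J_U^*(X_0)\le\rho$, and also whether $J_U^*(X_0)<\rho$. FIRST-ACTION is undecidable, and no algorithm outputs an optimal first action on all these MDPs.*

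There are two obstacles. First, there is no longer a clock. Computations started at all depths of the recursion reach a task at once, and they must not interfere. Second, a threshold problem concerns a single value, not a difference of values. We must know that value exactly when the simulated machine runs forever.

We handle both by making the recursion verify a sequence whose segments reveal their own positions. Each step of the verification will contribute a known amount, whatever the machine does.

### 5.1 A Self-Locating Sequence

A *queue machine* has a deterministic finite control $Q$, with initial state $q_1$ and absorbing states *yes* and *no*. Its queue starts with three symbols. Each step removes the first symbol and appends at most four. These machines simulate Turing machines [Shepherdson and Sturgis, 1963]. Hence no decidable set contains all machines that reach *yes* and none that reach *no*.

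Pad each appended word to length four with blanks. Reading a blank appends four blanks and leaves the state unchanged. Also add a *mark* bit to the symbols. Initially the first two symbols are marked, and an appended block has a mark on its first symbol exactly when the symbol just read was marked.

Number the resulting alphabet as $\Sigma=\{1,\dots,s\}$. We obtain a map $\delta:Q\times\Sigma\to Q\times\Sigma^4$ and an infinite sequence $\sigma_1\sigma_2\cdots$ with

$$\delta(q_t,\sigma_t)=(q_{t+1},\ \sigma_{4t}\sigma_{4t+1}\sigma_{4t+2}\sigma_{4t+3})\qquad(t\ge1).$$

Define the *window* $I_t=\sigma_t\cdots\sigma_{4t-1}$, of length $3t$.

**Lemma 8.** *If $I_t$ is a prefix of $I_{t'}$, then $t=t'$.*

*Proof.* The marked positions are exactly the powers of two, so each window has exactly two marks. If they are at distance $2^j$, the first is at position $2^j$. Its offset in the window then determines $t$. □

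### 5.2 Bellman Equations That Verify the Sequence

Choose $k$ with $\lambda:=\gamma^k\le1/(4s+1)$. For an infinite word $\omega$ over $\Sigma\cup\{0\}$, put $z(\omega)=\sum_{i\ge0}\omega_i\lambda^i$. For a *block* $B\in(\Sigma\cup\{0\})^4$, put $z_B=z(B0^\infty)$.

**Reading a Block.** Define the *scores* $\phi_B$ and their maximum by

$$\phi_B(m,n)=2z_Bn-z_B^2m,\qquad \Psi(m,n)=\max_B\phi_B(m,n).$$

Suppose $m\ge0$ and $n=mz(\omega)$. Then $\phi_B(m,n)=m\,[z(\omega)^2-(z(\omega)-z_B)^2]$. The distance $|z(\omega)-z_B|$ is at most $\lambda^3/4$ if $\omega$ begins with $B$, and at least $3\lambda^3/4$ otherwise. So the first block of $\omega$ has the highest score, by a margin of at least $m\lambda^6/2$.

Let $\theta=\lambda^{10}/(8s)$. Define $\Psi_B^-$ like $\Psi$, but with the score of $B$ lowered by $\theta m$. Define $\Psi_B^+$ like $\Psi$, but with $\theta\lambda^{-4}(n-z_Bm)$ added to the score of $B$. Since $0\le z\le2s$, these changes have size at most $m\lambda^6/4$, and the best block stays the same. Therefore

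$$\big(\Psi-\Psi_B^-,\ \Psi_B^+-\Psi\big)(m,mz(\omega))=\begin{cases}(\theta m,\ \theta m\,z(\omega'))&\text{if }\omega=B\omega',\\(0,0)&\text{if $\omega$ does not begin with $B$.}\end{cases}\tag{5}$$

**The System.** The unknowns are bounded functions of $\omega$: one function $O$, and two functions $V_q^-,V_q^+$ for each $q\in Q$. Abbreviate $m_q=O-V_q^-$ and $n_q=V_q^+-O$. Let $p=\gamma/(2s)$, and let $\mu\in(0,1)$ be a small rational. At each $\omega$ we consider the following *readings*, each with an input and a target.

- The *seed* has input $(1,z(0\omega))$ and target $(q_1,\,0\sigma_1\sigma_2\sigma_3)$.
- For $b\in\Sigma$ and $q\in Q$, the reading $(b,q)$ has input $(\mu m_q(b\omega),\mu n_q(b\omega))$ and target $\delta(q,b)$.

The equation for $O$ is

$$O(\omega)=\sum_{b\in\Sigma}\big[p\,O(b\omega)+\mu\,n_{yes}(b\omega)-\mu\,m_{no}(b\omega)\big]+\sum_{\text{readings}}\Psi(\text{input}).\tag{6}$$

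The equation for $V_q^\pm(\omega)$ has the same right-hand side, except that each reading with a target of the form $(q,B)$ uses $\Psi_B^\pm$ in place of $\Psi$.

Throughout, $n_q=V_q^+-O$ and $-m_q=V_q^--O$ have nonnegative coefficients proportional to $\mu$. Also, a sum of maxima is a maximum of sums. So we can compute a $\mu$ for which every right-hand side is a finite maximum of expressions

$$\ell_0+\ell_1z(\omega)+\sum_{b\in\Sigma}\sum_Vp_{b,V}\,V(b\omega),\qquad \ell_1\ge0,\quad p_{b,V}\ge0,\quad\sum_Vp_{b,V}=p.\tag{7}$$

Here $V$ ranges over the unknowns, and all coefficients are rational. Since $sp<1$, the system is a contraction in the supremum norm and has a unique bounded solution.

**Lemma 9.** *One can compute a rational $O^\circ$ such that $O(0^\infty)-O^\circ$ is positive if the machine reaches* yes*, negative if it reaches* no*, and zero otherwise.*

*Proof.* Put $\mu_t=\theta(\mu\theta)^{t-1}$. We claim that

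$$(m_q(\omega),n_q(\omega))=\begin{cases}(\mu_t,\ \mu_tz(\omega'))&\text{if }\omega=I_t\omega'\text{ and }q=q_t,\\(0,0)&\text{if there is no such }t.\end{cases}\tag{8}$$

The right-hand side is well defined by Lemma 8. Take it as the definition of $m_q$ and $n_q$. Then (6) is a linear equation for $O$ with a unique bounded solution. Set $V_q^-=O-m_q$ and $V_q^+=O+n_q$. To check the remaining equations, we must show that the differences (5), summed over the readings with target state $q$, reproduce (8).

The seed contributes exactly when $\omega=I_1\omega'$, and it then gives $(\mu_1,\mu_1z(\omega'))$ to $q_1$. A reading $(b,q)$ has nonzero input only if $b\omega$ begins with some $I_t$ and $q=q_t$. In that case $b=\sigma_t$, so its target is $(q_{t+1},\sigma_{4t}\cdots\sigma_{4t+3})$. By (5), it contributes exactly when $\omega=I_{t+1}\omega'$, and it then gives $(\mu_{t+1},\mu_{t+1}z(\omega'))$ to $q_{t+1}$.

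Conversely, if $\omega$ begins with $I_{t+1}$, the reading $(\sigma_t,q_t)$ does contribute. By Lemma 8, at most one reading contributes at any $\omega$. So we have solved the system, and uniqueness proves (8).

Now unroll (6) from $0^\infty$. Its terms at $w0^\infty$, for $w\in\Sigma^*$, receive weight $p^{|w|}$. Let $\psi(\omega)=\Psi(1,z(\omega))$ and

$$K_0=\sum_{w\in\Sigma^*}p^{|w|}\psi(0w0^\infty),\qquad K_1=\sum_{w\in\Sigma^*}p^{|w|}\psi(w0^\infty).$$

Once the first four symbols are fixed, $\psi$ is affine in $z$. Both sums thus reduce to geometric series, and they are computable rationals.

The seeds contribute $K_0$. Windows contain no 0, so the other readings are nonzero only when $bw=I_tw'$ with $w'\in\Sigma^*$. For each $t$ they contribute

$$\sum_{w'\in\Sigma^*}p^{3t+|w'|-1}\mu\mu_t\,\psi(w'0^\infty)=\frac{K_1}p\,\nu^t,\qquad \nu=\mu\theta p^3.$$

This amount depends neither on $q_t$ nor on the contents of $I_t$. Set

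$$O^\circ=K_0+\frac{K_1\nu}{p(1-\nu)}.$$

What remains of $O(0^\infty)$ is a sum of the values of $n_{yes}-m_{no}$ at all $w0^\infty$ with $w\in\Sigma^+$, with positive weights. At most one of the two absorbing states is ever reached, so by (8) this sum has the stated sign. □

### 5.3 From the Equations to a Task MDP

*Proof of Theorem 7.* Define prize functions for all real $v$, now without the option to give up. Then $J_U^*(\alpha)=D-F_\alpha(D)$, Equation 1 still holds, and Equation 2 holds without its outer maximum. Every action below has outcome $\bot$ with probability $1-\gamma$, so prize functions are bounded on bounded sets.

For $c\ge1$, let task $R_c$ have one action of cost $c$, with outcome $\varepsilon$ of probability $\gamma$. Then $F_{R_c}(v)=\gamma v-c$. Put $v^*=-1/(1-\gamma)$ and $W_b=R_{1+b}R_1^{k-1}$. We get

$$F_{R_1}(v^*-z)=v^*-\gamma z,\qquad F_{W_b}(v^*-z(\omega))=v^*-z(b\omega).$$

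Create a task $X_V$ for each unknown $V$, with one action for each expression (7) in its equation. The action costs $2-\kappa\ell_0$. Its outcomes other than $\bot$ are:

- $X_{V'}W_b$, with probability $p_{b,V'}$;
- $R_1$, with probability $\kappa\ell_1/(1-\gamma)$;
- $\varepsilon$, with probability $\gamma/2-\kappa\ell_1/(1-\gamma)$.

Choose the rational $\kappa>0$ so small that all costs are at least 1, the last probability is positive, and $\kappa O^\circ\le1$. At $v=v^*-z(\omega)$, the action is worth

$$-2+\frac\gamma2\big(v^*-z(\omega)\big)+\kappa\big(\ell_0+\ell_1z(\omega)\big)+\sum_{b,V'}p_{b,V'}F_{X_{V'}}\big(v^*-z(b\omega)\big).$$

Let $h$ be the affine solution of $h(z)=-2+\frac\gamma2(v^*-z)+p\sum_bh(b+\lambda z)$. It has computable rational coefficients, and $h(0)\le-2$. The bounded functions $[F_{X_V}(v^*-z(\omega))-h(z(\omega))]/\kappa$ solve the system of Section 5.2. By uniqueness,

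$$F_{X_O}(v^*)=h(0)+\kappa\,O(0^\infty).$$

Put $y=h(0)+\kappa O^\circ\le-1$. Give $X_0$ two unit-cost actions. With probability $\gamma$, the first leads to $X_OR_{\gamma D-v^*}$ and the second to $R_{\gamma D-y}$. Every task can be finished with positive probability, so $\bot$ is the only dead end.

At $v=D$, the second action is worth $\gamma y-1$, and the first is worth

$$\gamma y-1+\gamma\kappa\,\big(O(0^\infty)-O^\circ\big).$$

By Lemma 9, the first is uniquely optimal if the machine reaches *yes*, and the second is uniquely optimal if it reaches *no*. An algorithm that recognized or produced optimal first actions would separate these two sets of machines, which is impossible.

For the threshold problems, delete the second action and put $\rho=D+1-\gamma y$. Then $J_U^*(X_0)<\rho$ if the machine reaches *yes*, and $J_U^*(X_0)>\rho$ if it reaches *no*. □

## 6 Separations of Optimization Criteria

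Theorems 1, 4 and 7 give the following picture for FIRST-ACTION in general task MDPs.

| Criterion | Complexity |
|---|---|
| Infinite penalty | in PSPACE, and in P on the instances of Theorem 4 |
| Capped penalty, binary $D$ | EXPSPACE-complete |
| Uncapped penalty | undecidable |

By the space hierarchy theorem, PSPACE $\ne$ EXPSPACE. So there is no polynomial-time reduction from the capped problem to the infinite-penalty problem.

For finite MDPs, Kolobov et al. propose a large finite penalty as a substitute for the infinite one. In a task MDP there may be no adequate penalty. The task $G$ of Section 4.3 can be finished with probability 1, yet it produces stacks of arbitrarily high cost. For every $D$, each optimal capped policy therefore abandons it with positive probability.

Theorem 7 also applies to two criteria that make no mention of dead ends.

**Corollary 10.** *For single-exit recursive MDPs, each of the following is undecidable, with either strict or non-strict inequality:*

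1. *comparing the minimum expected discounted cost with a given rational, for any fixed rational discount factor in $(0,1)$;*
2. *comparing the maximum probability that a given task ever comes to the top of the stack with a given rational, and likewise for the minimum probability.*

*Proof.* Take $D=0$ in Theorem 7. Delete $\bot$ and divide the other probabilities by $\gamma$. The $\gamma$-discounted cost of each policy then equals its former total cost, which proves the first claim.

For the second, add two tasks *Bad* and *Good* that loop forever, and start from the stack $X_0\,Good$. Let $c_{\max}$ be the largest cost. In each action $a$, replace $\bot$ by *Bad* with conditional probability $\mathcal C(a)/c_{\max}$, and by *Good* otherwise. Almost surely, exactly one of the two comes to the top. The probability that it is *Bad* equals $(1-\gamma)/c_{\max}$ times the former expected cost. So minimizing cost, minimizing the probability of *Bad* and maximizing the probability of *Good* are the same problem. □

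## 7 Conclusion

On explicit state spaces, a finite dead-end penalty looks like the simplest modeling choice. In recursive task hierarchies, it is the infinite penalty that lets each task be handled independently of its context. A capped finite penalty makes exact planning EXPSPACE-complete, and an uncapped one makes it undecidable. The latter construction also shows that the threshold problems for discounted cost and reachability are undecidable in single-exit recursive MDPs.

Our results do not address the relative speed of heuristic search on explicit state spaces. Two further questions remain for the capped penalty. We proved EXPSPACE-hardness for choosing an action, and do not know whether it holds for comparing the optimal cost with a given rational. We also do not know whether the running time in Theorem 6 can be made polynomial in $\log D$.

## References

- N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez and M. Shirmohammadi. On the complexity of value iteration. *ICALP*, 2019.
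- S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18, 1984.
- A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6, 1977.
- T. Brázdil, V. Brožek, V. Forejt and A. Kučera. Reachability in recursive Markov decision processes. *Information and Computation*, 206, 2008.
- A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28, 1981.
- T. G. Dietterich. Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR*, 13, 2000.
- K. Etessami, D. Wojtczak and M. Yannakakis. Recursive stochastic games with positive rewards. *Theoretical Computer Science*, 777, 2019.
- K. Etessami and M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, 62, 2015.
- C. Haase and S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
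- P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.
- A. Kolobov, Mausam and D. S. Weld. A theory of goal-oriented MDPs with dead ends. *UAI*, 2012. arXiv:1210.4875.
- J. Piribauer and C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, 2024.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. *Journal of Symbolic Computation*, 13, 1992.
- J. C. Shepherdson and H. E. Sturgis. Computability of recursive functions. *Journal of the ACM*, 10, 1963.
- P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 42, 1980.
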